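# The Exact Cost of a Positive Breakdown Point in Low-Rank Tensor Huber Regression with Gaussian Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract:** Wei, Luo and Chen proposed nuclear norm regularized tensor Huber regression as a remedy for both outliers and heavy tails. For an $n\times\cdots\times n$ tensor of order $M$ with mode ranks at most $r$, $N$ observations and errors with $k\ge2$ moments, their risk bound gives the rate $(rn^{M-1}/N)^{(k-1)/(2k)}$. We show that this slow rate is unavoidable if the solution, with its tuning held fixed, must stay bounded when a fixed fraction $\eta$ of the responses is replaced. Let the covariates be standard Gaussian, the errors normalized and possibly heteroscedastic, $M\ge3$, and $rn^{M-1}\ll N\ll n^M$. For $\eta<\eta_0\approx0.239$, the smallest worst-case error on clean data, over all convex losses and penalty levels with this property, is
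$$(1+o(1))\big(\mu(\eta)^2rn^{M-1}/N\big)^{(k-1)/(2k)}$$
with an explicit $\mu(\eta)$. The Huber loss attains it. For $\eta>\eta_0$, the worst-case error does not tend to zero. If the signal strength is unrestricted, no other nonrandom finite convex penalty improves the exponent.

**Key words:** *tensor Huber regression, breakdown point, heavy-tailed noise, lower bound, convex penalty*

**Mathematics Subject Classification:** *62F35, 62J07, 15A69, 90C25*

## 1 Introduction

The Huber loss is used in high-dimensional regression for two purposes: to limit the influence of outlying responses, and to estimate a conditional mean under heavy-tailed errors. Wei, Luo and Chen [22] pursue both with their nuclear norm regularized tensor Huber regression (NNTH). Put $D=n^{M-1}$. For the robustification parameter $\alpha$, their Theorem 3.9 prescribes a penalty level $\lambda\approx C'\alpha\sqrt{D/N}$. Apart from a term involving the signal strength, it states a risk bound of order
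$$\alpha^{1-k}+\alpha\sqrt{rD/N}. \tag{1.1}$$
The minimum of (1.1) over $\alpha$ is of order $(rD/N)^{(k-1)/(2k)}$, which is a fourth root when $k=2$.

This exponent looks like an artifact of the proof. For sparse vectors, Fan et al. [9] and Sun et al. [18] tie $\lambda$ to the noise level instead of to $\alpha$, and they obtain the exponent $1/2$. Tensor versions appear in [12, 17]. Another line of work bounds the error under corrupted responses, either with light-tailed errors [4, 19] or with heavy-tailed errors independent of the covariates [13].

For unpenalized regression, breakdown under corrupted responses was characterized by He et al. [10] and Mizera and Müller [14]. Dwork et al. [8] found the threshold $0.239$ for $\ell_1$ regression with Gaussian covariates, and Karmalkar and Price [11] extended it to $\ell_1$-constrained sparse regression. For the penalty used in NNTH, Mu et al. [15] proved that noiseless recovery can require order $rD$ observations. Barriers of other kinds for convex methods are given in [2, 3]. To our knowledge, no earlier result shows that a positive breakdown point lowers the convergence exponent of penalized convex regression on clean data.

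We prove that it does, for standard Gaussian covariates and the heteroscedastic errors allowed in [22]. There are three contributions.

1. For $M\ge3$ and $D\ll N\ll n^M$, we find the exact value $\mu(\eta)$ of $C'$ at which NNTH begins to resist a fraction $\eta<\eta_0$ of outliers (Theorem 3.3).
2. If also $rD\ll N$, we find the best worst-case error compatible with this resistance, including its constant, among all convex losses (Theorem 4.4). The exponent obtained from (1.1) and the form of $\lambda$ in [22] are both optimal.
3. For unrestricted signal strength, we extend the lower bound to every nonrandom finite convex penalty, with the number of free parameters in place of $rD$. This order is attained when the rank is fixed (Theorems 5.1 and 5.2).

The mechanism is as follows. When $N<n^M$, the model can interpolate the outliers, and only a penalty proportional to the slope of the loss prevents this. Such a penalty also outweighs rare large responses that carry part of the conditional mean. Resistance is always assessed with the loss and the penalty held fixed; see Remark 4.6.

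Section 2 fixes the model. Section 3 treats breakdown, Section 4 the risk, and Section 5 general penalties. Table 1 collects the notation.

**Table 1: Notation.**

| Symbol | Meaning |
|---|---|
| $P$, $D$ | $n^M$ and $n^{M-1}$ |
| $X\Delta$ | The vector $(\langle\mathcal X_i,\Delta\rangle)_{i\in[N]}$ |
| $\mathcal G$ | A tensor with independent $N(0,1)$ entries |
| $\operatorname{gw}(K)$ | $\mathbb E\sup_{\mathcal V\in K}\lvert\langle\mathcal G,\mathcal V\rangle\rvert$ |
| $q(x)$ | The solution of $\Pr(\lvert g\rvert>q(x))=x$, where $g\sim N(0,1)$ |
| $w^\downarrow$ | The step function equal to the $j$th largest $\lvert w_i\rvert$ on $((j-1)/N,j/N]$ |
| unit tensor | A tensor of Frobenius norm one |
| w.h.p. | With probability tending to one as $n\to\infty$, for fixed $M$ and $k$ |

## 2 Methodology

### 2.1 Tensor Basics

All tensors have order $M\ge2$ and side $n$. The ranks of $\mathcal B$ are those of its unfoldings $B_{(d)}$, and $\|\mathcal B\|_*=M^{-1}\sum_d\|B_{(d)}\|_*$. This norm and its dual satisfy [20, Lemma 1]
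$$\|\Delta\|_*\le\sqrt n\,\|\Delta\|_F,\qquad \|\Delta\|_*^*\le\frac1M\sum_d\|\Delta_{(d)}\|. \tag{2.1}$$

Let $\mathcal B$ have ranks at most $r$, with condensed singular value decompositions $B_{(d)}=U_dS_dV_d^T$. Put
$$\mathcal Z=\frac1M\sum_d\operatorname{fold}_d(U_dV_d^T),\qquad \rho(\Delta)=\frac1M\sum_d\|(I-U_dU_d^T)\Delta_{(d)}(I-V_dV_d^T)\|_*.$$
Then $\|\mathcal Z\|_F\le\sqrt r$, and for all $b\ge0$ and all $\Delta$,
$$\|b\mathcal B+\Delta\|_*\ge\|b\mathcal B\|_*+\langle\mathcal Z,\Delta\rangle+\rho(\Delta),\qquad \|\Delta\|_*\le\rho(\Delta)+\sqrt{2r}\,\|\Delta\|_F. \tag{2.2}$$
The first inequality is the subgradient inequality for matrix nuclear norms. The second holds because the orthogonal component removed from $\Delta_{(d)}$ has rank at most $2r$.

For the diagonal unit tensor $\mathcal E_r=r^{-1/2}\sum_{j\le r}\mathbf e_j^{\otimes M}$, we have $\|\mathcal E_r\|_*=\sqrt r$ and $\mathcal Z=\sqrt r\,\mathcal E_r$.

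### 2.2 Regularized Regression and Resistance to Outliers

Fix $k\ge2$. Let $\mathscr P_r$ be the class of models $y=\langle\mathcal B^*,\mathcal X\rangle+\epsilon$ in which $\mathcal X$ has independent $N(0,1)$ entries, $\mathcal B^*$ has ranks at most $r$, and
$$\mathbb E(\epsilon\mid\mathcal X)=0,\qquad \mathbb E\big[\{\mathbb E(|\epsilon|^k\mid\mathcal X)\}^2\big]\le1. \tag{2.3}$$
These models satisfy Conditions 3.1–3.3 of [22] with $M_k=\kappa_l=\kappa_u=\kappa_0=1$. We observe $N$ independent copies of $(\mathcal X,y)$.

A *loss* is a convex function $\ell:\mathbb R\to[0,\infty)$ with $\ell(0)=0$ that is not identically zero. Its slopes are
$$a_\pm=\lim_{t\to\infty}\ell(\pm t)/t,\qquad a=(a_++a_-)/2\in(0,\infty].$$
A *penalty* is a finite convex function $\Phi$ on tensors. Its recession function $\Phi^\infty(\Delta)=\lim_{t\to\infty}\Phi(t\Delta)/t$ is sublinear. For every $\mathcal B$, the increment $\Phi(\mathcal B+(t+1)\Delta)-\Phi(\mathcal B+t\Delta)$ increases to $\Phi^\infty(\Delta)$ as $t\to\infty$.

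A pair $(\ell,\Phi)$ defines the problem
$$\min_{\mathcal B}\ F(\mathcal B):=\frac1N\sum_{i=1}^N\ell(y_i-\langle\mathcal B,\mathcal X_i\rangle)+\Phi(\mathcal B). \tag{2.4}$$
NNTH is the pair $(h_\alpha,\lambda\|\cdot\|_*)$, where $h_\alpha(x)=x^2/2$ for $|x|\le\alpha$ and $h_\alpha(x)=\alpha|x|-\alpha^2/2$ otherwise. For this loss $a=\alpha$.

Following the idea of Donoho and Huber [7], we say that $(\ell,\Phi)$ **resists $m$ outliers** at the design $X$ if the following holds for every $y\in\mathbb R^N$. As at most $m$ entries of $y$ are replaced by arbitrary values, the minimizers of (2.4) exist and stay in one bounded set.

### 2.3 Gaussian Tools

We use four standard facts.

* **(G1)** If $N\le P$, the least singular value of $X$ is at least $\sqrt P-\sqrt N-t$ with probability at least $1-e^{-t^2/2}$ [5].
* **(G2)** $\mathbb E\|\mathcal G\|_*^*\le\sqrt D+\sqrt n$, by (2.1) and [5].
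* **(G3)** For a bounded set $K$, with probability at least $1-e^{-N/2}$,
$$\sup_{\mathcal V\in K}\|X\mathcal V\|_2\le\operatorname{gw}(K)+2\sqrt N\sup_{\mathcal V\in K}\|\mathcal V\|_F.$$
This is Chevet's inequality combined with Gaussian concentration [21].
* **(G4)** The unit tensors with ranks at most $s$ have $\operatorname{gw}\le C_M\sqrt{s^M+sn}$. This follows from the covering bound [15, Lemma 3] and Dudley's inequality.

**Lemma 2.1.** *For each $\delta>0$ there is $c>0$ with the following property. If a set $K$ of unit tensors has $\operatorname{gw}(K)\le c\sqrt N$, then with probability at least $1-e^{-cN}$,*
$$\sup_{\mathcal V\in K}\int_0^1|(X\mathcal V)^\downarrow-q|\le\delta.$$

*Proof.* By Kantorovich duality, $\int|w^\downarrow-q|$ is the supremum of $N^{-1}\sum_if(|w_i|)-\mathbb Ef(|g|)$ over 1-Lipschitz $f$ with $f(0)=0$. Choose $A$ with $\mathbb E(|g|-A)_+\le\delta/16$. By compactness, there are finitely many such functions $f_j$ so that every $f$ satisfies $|f(x)-f_j(x)|\le\delta/8+(x-A)_+$ on $[0,\infty)$ for some $j$.

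For each $f_j$, and for $(x-A)_+$, symmetrization and contraction [1] bound the expected uniform deviation over $K$ by $4\operatorname{gw}(K)/\sqrt N$. Hence the supremum in the lemma has mean at most $\delta/2$ when $c$ is small. It is an $N^{-1/2}$-Lipschitz function of $X$, so Gaussian concentration gives the claim. ∎

## 3 Breakdown Point

For $S\subseteq[N]$ and $w\in\mathbb R^N$, write
$$Q_S(w)=\frac1N\big(\|w_S\|_1-\|w_{S^c}\|_1\big).$$
The first lemma is a penalized form of the classical criterion in [10, 14].

**Lemma 3.1.** *(i) If $X\ne0$ and $(\ell,\Phi)$ resists $m\ge1$ outliers, then $a<\infty$, and for all $\Delta$ and $|S|\le m$,*
$$a\,Q_S(X\Delta)\le\tfrac12\big(\Phi^\infty(\Delta)+\Phi^\infty(-\Delta)\big).$$

*(ii) If $\Phi$ is a norm and $\alpha Q_S(X\Delta)<\Phi(\Delta)$ for all $\Delta\ne0$ and $|S|=m$, then $(h_\alpha,\Phi)$ resists $m$ outliers.*

*Proof.* (i) Put $w=X\Delta$. Starting from $y=0$, replace $y_i$ by $tw_i$ for $i\in S$. Let $\mathcal B_t$ be a minimizer and put $f=X\mathcal B_t$. Both stay bounded as $t\to\infty$. Comparing $\mathcal B_t$ with $\mathcal B_t+\Delta$ gives
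$$\frac1N\sum_{i\in S}\big[\ell(tw_i-f_i)-\ell(tw_i-f_i-w_i)\big]\le\frac1N\sum_{i\notin S}\big[\ell(-f_i-w_i)-\ell(-f_i)\big]+\Phi(\mathcal B_t+\Delta)-\Phi(\mathcal B_t).$$
The $i$th bracket on the left tends to $\ell^\infty(w_i)$, where $\ell^\infty(x)=a_+x_++a_-x_-$. The right side is bounded. Taking some $w_i\neq0$ with $i\in S$, of either sign, shows that $a<\infty$.

The right side is at most $N^{-1}\sum_{i\notin S}\ell^\infty(-w_i)+\Phi^\infty(\Delta)$. Add the limiting inequalities for $\Delta$ and $-\Delta$, and use $\ell^\infty(x)+\ell^\infty(-x)=2a|x|$.

(ii) Let the replaced entries of $y$ lie in $S$. Since $\alpha|x|-\alpha^2/2\le h_\alpha(x)\le\alpha|x|$, the corrupted objective satisfies
$$F(\mathcal B)-F(0)\ge\Phi(\mathcal B)-\alpha Q_S(X\mathcal B)-2\alpha\|y\|_1/N-\alpha^2/2,$$
where $y$ is the original vector. By compactness and homogeneity, $\Phi(\mathcal B)-\alpha Q_S(X\mathcal B)\ge c\|\mathcal B\|_F$ for some $c>0$ and all $S$. So minimizers exist and are uniformly bounded. ∎

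To apply (ii) we must control all $\Delta$ and $S$ together. The next lemma splits off a part that has low rank in every mode, at almost no cost in nuclear norm.

**Lemma 3.2.** *Let $\delta>0$ and $J=\lceil2M^2/\delta^2\rceil$, and let $s_0\ge1$ be an integer with $2^Js_0\le n$. Every $\Delta$ with $\|\Delta\|_*=1$ can be written as $\mathcal L+\mathcal T$, where $\mathcal L$ has ranks at most $2^Js_0$ and*
$$\|\mathcal T\|_F\le\delta/\sqrt{s_0},\qquad\|\mathcal T\|_*\le1+\delta.$$

*Proof.* Let $\sigma_{d,j}$ be the singular values of $\Delta_{(d)}$ in decreasing order, and let $s$ range over $s_0,2s_0,\dots,2^{J-1}s_0$. Since $j\sigma_{d,j}\le\|\Delta_{(d)}\|_*$,
$$\sum_s s\sum_d\sum_{j>s}\sigma_{d,j}^2\le2\sum_{d,j}j\sigma_{d,j}^2\le2\sum_d\|\Delta_{(d)}\|_*^2\le2M^2.$$
Thus some $s$ satisfies $s\sum_d\sum_{j>s}\sigma_{d,j}^2\le\delta^2$.

Let $\Pi_d$ project onto the first $s$ left singular vectors of $\Delta_{(d)}$. Set $\mathcal L=\Delta\times_1\Pi_1\cdots\times_M\Pi_M$ and $\mathcal T=\Delta-\mathcal L$. The truncation bound of [6] gives
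$$\|\mathcal T\|_F^2\le\sum_d\sum_{j>s}\sigma_{d,j}^2\le\delta^2/s.$$
Moreover, $T_{(d)}=(I-\Pi_d)\Delta_{(d)}+\Pi_dT_{(d)}$, so $\|T_{(d)}\|_*\le\|\Delta_{(d)}\|_*+\sqrt s\,\|\mathcal T\|_F$. Average over $d$. ∎

Let $\eta_0=\Pr(|g|>\sqrt{2\log2})\approx0.239$. This is the solution of $\int_0^{\eta_0}q=\int_{\eta_0}^1q$.

For $t>0$ put $u_t=\min(1,q/t)$. The integral $\int_\eta^1u_tq$ decreases continuously and strictly in $t$, from $\int_\eta^1q$ to $0$. For $0<\eta<\eta_0$ we may therefore define $t=t(\eta)$ and $\mu(\eta)\in(0,1)$ by
$$\int_\eta^1u_tq=\int_0^\eta q,\qquad \mu(\eta)^2=\eta+\int_\eta^1u_t^2. \tag{3.1}$$

**Theorem 3.3.** *Let $M\ge3$, $D=o(N)$ and $N=o(P)$. Fix $\eta\in(0,1)$ and $\mu>0$, and put $m=\lfloor\eta N\rfloor$. Each of the following holds w.h.p.*

*(i) If $\eta<\eta_0$ and $\mu<\mu(\eta)$, every pair $(\ell,\lambda\|\cdot\|_*)$ that resists $m$ outliers has $\lambda\ge\mu a\sqrt{D/N}$.*

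*(ii) If $\eta<\eta_0$ and $\mu>\mu(\eta)$, NNTH resists $m$ outliers for all $\alpha>0$ and $\lambda\ge\mu\alpha\sqrt{D/N}$.*

*(iii) If $\eta>\eta_0$, every pair $(\ell,\lambda\|\cdot\|_*)$ that resists $m$ outliers has $\lambda\ge c_\eta a$, where $c_\eta>0$ depends only on $\eta$.*

*Proof.* (i) Let $t=t(\eta)$ and $g=X\mathcal E_1$, and let $S$ index the $m$ largest $|g_i|$. Define
$$v_i=t\operatorname{sign}(g_i)\quad(i\in S),\qquad v_i=-\min(|g_i|,t)\operatorname{sign}(g_i)\quad(i\notin S).$$
The $m$th largest $|g_i|$ tends to $q(\eta)$ in probability. By the law of large numbers, $\|v\|_2^2/N\to t^2\mu(\eta)^2$ and
$$Q_S(g+v)\to\int_0^\eta(q+t)-\int_\eta^1(q-tu_t)=t\mu(\eta)^2.$$
The last equality uses (3.1) and the pointwise identity $q-tu_t=u_tq-tu_t^2$.

Let $X^+$ be the pseudoinverse of $X$, and take $\Delta=\mathcal E_1+X^+v$. Then $X\Delta=g+v$. By (2.1) and (G1),
$$\|\Delta\|_*\le1+(1+o(1))\frac{\|v\|_2}{\sqrt D}=(1+o(1))\,t\mu(\eta)\sqrt{N/D}.$$
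This cheap interpolation of $v$ is an analogue of the quotient property in compressed sensing [23]. Lemma 3.1(i) now gives $\lambda\ge(\mu(\eta)-o(1))a\sqrt{D/N}$, where the $o(1)$ does not depend on $(\ell,\lambda)$.

(ii) Take $u=u_t$ with $t$ slightly below $t(\eta)$, so that
$$\int_\eta^1uq>\int_0^\eta q,\qquad \mu':=\Big(\eta+\int_\eta^1u^2\Big)^{1/2}<\mu.$$
Put $\Gamma(w)=\int_\eta^1uw^\downarrow-\int_0^\eta w^\downarrow$. We claim that for all $w,v\in\mathbb R^N$ and $|S|=m$,
$$Q_S(w+v)\le-\Gamma(w)+\mu'\|v\|_2/\sqrt N. \tag{3.2}$$

Let $\bar u_j\in[0,1]$ be the mean of $u\mathbf 1_{(\eta,1]}$ over $((j-1)/N,j/N]$. It vanishes for $j\le m$. List $S^c$ as $i_{m+1},\dots,i_N$ in decreasing order of $|w_i|$. Then $|w_{i_j}|\ge w^\downarrow(j/N)$, and hence
$$|w_{i_j}+v_{i_j}|\ge\bar u_j\big(w^\downarrow(j/N)-|v_{i_j}|\big).$$
Also $\|(w+v)_S\|_1\le N\int_0^\eta w^\downarrow+\|v_S\|_1$. Since $m+\sum_j\bar u_j^2\le N\mu'^2$, the Cauchy–Schwarz inequality gives (3.2).

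Fix $\delta>0$ with $(1+4\delta)\mu'<\mu$. Given $\|\Delta\|_*=1$, apply Lemma 3.2 with $s_0=\lceil N/D\rceil=o(n)$. The ranks of $\mathcal L$ are at most $s=O(N/D)$. As $M\ge3$,
$$s^M+sn=O\big(N(N/P)^{M-1}+Nn^{2-M}\big)=o(N).$$
By (G4), Lemma 2.1 and homogeneity, w.h.p. $\Gamma(X\mathcal L)\ge0$ for all such $\mathcal L$. By (G2) and (G3), w.h.p. all the possible remainders $\mathcal T$ satisfy
$$\|X\mathcal T\|_2\le(1+\delta)(\sqrt D+\sqrt n)+2\delta\sqrt D\le(1+4\delta)\sqrt D.$$
Now (3.2) gives $Q_S(X\Delta)<\mu\sqrt{D/N}$, and Lemma 3.1(ii) applies.

(iii) With $S$ as in (i), $Q_S(X\mathcal E_1)\to\int_0^\eta q-\int_\eta^1q>0$. Apply Lemma 3.1(i) with $\Delta=\mathcal E_1$. ∎

**Remark 3.4.** Put $T=\sqrt{2/\pi}\,e^{-q(\eta)^2/2}$ and $V=1-\eta-q(\eta)T$. When $V\ge q(\eta)T$, equation (3.1) gives $t=V/T$ and $\mu(\eta)^2=\eta+T^2/V$. Table 2 evaluates this formula. We have $\mu(\eta)\sim\sqrt\eta$ as $\eta\to0$, and $\mu(\eta)\to1$ as $\eta\uparrow\eta_0$.

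**Table 2: The critical constant.**

| $\eta$ | 0.01 | 0.05 | 0.10 | 0.15 |
|---|---|---|---|---|
| $\mu(\eta)$ | 0.104 | 0.263 | 0.419 | 0.575 |

## 4 Risk Bounds

The data in this section are uncorrupted. Rare large errors are a standard device in lower bounds under moment conditions; see [18]. We let their frequency and sign depend on the covariate, in a way that produces the exact constant.

**Lemma 4.1.** *Let $\mathcal E$ be a unit tensor with ranks at most $r$, and let $b\ge0$ and $0<p\le1$. Put $g=\langle\mathcal X,\mathcal E\rangle$. Draw $\xi\in\{0,1\}$ with $\Pr(\xi=1\mid\mathcal X)=\min(1,p|g|)$, and set*
$$y=bg+z,\qquad z=p^{-1/k}\,\xi\operatorname{sign}(g)\max(1,p|g|). \tag{4.1}$$
*This model belongs to $\mathscr P_r$, with $\mathcal B^*=(b+p^{1-1/k})\mathcal E$.*

*Proof.* We have $\mathbb E(z\mid\mathcal X)=p^{1-1/k}g$. Put $x=p|g|$. If $x\ge1$, then $\epsilon=0$. Otherwise $|\epsilon|=p^{-1/k}|\xi-x|$, and
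$$\mathbb E(|\epsilon|^k\mid\mathcal X)\le p^{-1}\mathbb E\big((\xi-x)^2\mid\mathcal X\big)\le|g|.$$
This gives (2.3). ∎

In model (4.1), the tensor $\mathcal X'=\mathcal X-g\mathcal E$ is independent of $(g,\xi)$, and
$$\mathbb E\xi\le p,\qquad\mathbb E\,\xi g_\pm\le p/2,\qquad\mathbb E\,\xi g^2\le2p. \tag{4.2}$$

**Lemma 4.2.** *Fix $\delta\in(0,1)$. Let $\kappa>0$ and $p\in(0,1]$ depend on $n$ and satisfy*
$$p\le(1-\delta)\kappa\sqrt r,\qquad pN\to\infty,\qquad pD/N=o(\kappa^2).$$
*Consider model (4.1) with $\mathcal E=\mathcal E_r$ and any $b\ge0$. Then w.h.p., simultaneously for all pairs $(\ell,\lambda\|\cdot\|_*)$ with $\lambda\ge\kappa a$, every minimizer satisfies*
$$\|\hat{\mathcal B}-\mathcal B^*\|_F\ge(1-o(1))\,p^{1-1/k}.$$

*Proof.* Choose $\psi(x)\in\partial\ell(x)$ with $\psi(0)=0$. The function $\psi$ is nondecreasing and takes values in $[-a_-,a_+]$. Put
$$\beta=\frac1N\sum_i\psi(z_i)g_i,\qquad\mathcal Y=\frac1N\sum_i\psi(z_i)\mathcal X_i'.$$
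By (4.2) and Chebyshev's inequality, w.h.p. both averages $N^{-1}\sum_i\xi_i(g_i)_\pm$ are at most $(1+\delta/2)p/2$. On this event,
$$\beta\le(1+\delta/2)ap\le(1-\delta/2)\lambda\sqrt r. \tag{4.3}$$

Next we bound $\mathcal Y$ uniformly in the loss. List the indices with $z_i>0$, and separately those with $z_i<0$, in decreasing order of $|z_i|$. Let $Z$ be the largest dual norm of a partial sum of the $\mathcal X_i'$ along either list. Summation by parts gives $\|\mathcal Y\|_*^*\le2aZ/N$.

The lists are independent of the $\mathcal X_i'$ and have expected length at most $pN$. By Jensen's inequality and (G2), $\mathbb E\|\mathcal X'\|_*^*\le2\sqrt D$. Lévy's maximal inequality therefore gives $\mathbb EZ\le8\sqrt{pND}$. Hence $\|\mathcal Y\|_*^*\le\omega\lambda$, where $\omega=2Z/(N\kappa)$ tends to zero in probability and does not depend on $(\ell,\lambda)$.

Write $\Delta=\hat{\mathcal B}-b\mathcal E_r$ and $\theta=\langle\Delta,\mathcal E_r\rangle$. By the convexity of $\ell$ and (2.2), when $\omega\le1$,
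$$\begin{aligned}0\ge F(\hat{\mathcal B})-F(b\mathcal E_r)&\ge-\beta\theta-\langle\mathcal Y,\Delta\rangle+\lambda\sqrt r\,\theta+\lambda\rho(\Delta)\\&\ge(\lambda\sqrt r-\beta)\theta-\omega\lambda\sqrt{2r}\,\|\Delta\|_F.\end{aligned}$$
With (4.3), this gives $\theta\le\omega'\|\Delta\|_F$ for $\omega'=3\omega/\delta$. Writing $\theta_0=p^{1-1/k}$, we conclude that
$$\|\hat{\mathcal B}-\mathcal B^*\|_F^2=\|\Delta\|_F^2-2\theta_0\theta+\theta_0^2\ge(1-\omega'^2)\theta_0^2.\qquad∎$$

The upper bound follows the usual localization argument for Huber regression [9, 18], with the constants tracked. We state it for a general norm $R$ with dual $R^*$, since it is needed again in Section 5. Assume the following for some $\gamma,\zeta\ge1$ and a constant $C_0$.

* **(A)** There is a set $\mathscr N$ of at most $e^\gamma$ unit tensors such that $R^*\le2\max_{\mathcal V\in\mathscr N}|\langle\cdot,\mathcal V\rangle|$. In particular, $\mathbb ER^*(\mathcal G)\le4\sqrt\gamma$.
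* **(B)** For each $\mathcal B$ with ranks at most $r$, there is a function $\rho\ge0$ such that for all $\Delta$,
$$R(\mathcal B+\Delta)\ge R(\mathcal B)-\zeta\|\Delta\|_F+\rho(\Delta),\qquad R(\Delta)\le C_0\big(\rho(\Delta)+\zeta\|\Delta\|_F\big).$$

For $R=\|\cdot\|_*$, condition (A) holds with $\gamma=\log M+(n+D)\log9$, by (2.1) and $1/4$-nets of spheres. Condition (B) holds with $\zeta=\sqrt r$, by (2.2).

**Lemma 4.3.** *Assume (A) and (B) with $\gamma\to\infty$. Let $\kappa\ge c\sqrt{\gamma/N}$ for a constant $c>0$, and suppose that $p:=\zeta\kappa\to0$. Put*
$$\alpha=(1-1/k)\,p^{-1/k},\qquad\lambda=\kappa\alpha.$$
*For each fixed $\delta>0$, w.h.p. and uniformly over $\mathscr P_r$, every minimizer for $(h_\alpha,\lambda R)$ satisfies $\|\hat{\mathcal B}-\mathcal B^*\|_F\le(1+\delta)p^{1-1/k}$.*

*Proof.* Let $\psi=h_\alpha'$, $\theta_0=p^{1-1/k}$ and $\mathcal Y=N^{-1}\sum_i\psi(\epsilon_i)\mathcal X_i$. We have $|x-\psi(x)|\le(k-1)^{k-1}k^{-k}\alpha^{1-k}|x|^k$. Thus (2.3) and the Cauchy–Schwarz inequality give
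$$\|\mathbb E\mathcal Y\|_F\le\frac{(k-1)^{k-1}}{k^k}\alpha^{1-k}=\frac{\theta_0}{k},\qquad\text{while}\qquad\lambda\zeta=\Big(1-\frac1k\Big)\theta_0. \tag{4.4}$$

By (2.3), $\mathbb E(\epsilon^2\mid\mathcal X)$ has $L^2$ norm at most one. So for a unit tensor $\mathcal V$ and $j\ge2$,
$$\mathbb E|\psi(\epsilon)\langle\mathcal X,\mathcal V\rangle|^j\le\alpha^{j-2}(\mathbb Eg^{2j})^{1/2}\le j!\,\alpha^{j-2}.$$
Bernstein's inequality [1, Theorem 2.10] and (A) show that, with probability at least $1-2e^{-\gamma}$,
$$R^*(\mathcal Y-\mathbb E\mathcal Y)\le6\sqrt{\gamma/N}+4\alpha\gamma/N=o(\lambda). \tag{4.5}$$
The last step uses $\alpha\to\infty$ and $\gamma/N\to0$.

Suppose that a minimizer has error greater than $\tau=(1+\delta)\theta_0$. Let $\mathcal B^*+\Delta$ be the point of the segment from $\mathcal B^*$ to $\hat{\mathcal B}$ with $\|\Delta\|_F=\tau$. Put $x=X\Delta$ and
$$\Lambda=\frac1N\sum_i\big[\psi(\epsilon_i)-\psi(\epsilon_i-x_i)\big]x_i.$$
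Each summand is nonnegative. The left derivative of $s\mapsto F(\mathcal B^*+s\Delta)$ at $s=1$ is nonpositive, so the convexity of $R$ gives
$$\Lambda-\langle\mathcal Y,\Delta\rangle+\lambda\big(R(\mathcal B^*+\Delta)-R(\mathcal B^*)\big)\le0.$$
Using (B), (4.4) and (4.5), we obtain for large $n$
$$\Lambda+\tfrac12\lambda\rho(\Delta)\le(1+o(1))\,\theta_0\tau. \tag{4.6}$$

Since $\theta_0\le2\lambda\zeta$, it follows that $\rho(\Delta)\le6\zeta\tau$. Hence $\Delta/\tau$ lies in the set $K$ of unit tensors with $R\le7C_0\zeta$. This set has $\operatorname{gw}(K)=O(\zeta\sqrt\gamma)=o(\sqrt N)$.

Fix $A>0$. If $|\epsilon_i|\le\alpha/2$ and $n$ is large, the $i$th summand of $\Lambda$ is at least
$$\min(x_i^2,\alpha^2/4)\ge\tau^2\min(x_i^2/\tau^2,A^2).$$
The expected proportion of the other indices is at most $4/\alpha^2=o(1)$. By Lemma 2.1, w.h.p. and uniformly over $K$,
$$\Lambda\ge\tau^2\big(\mathbb E\min(g^2,A^2)-o(1)\big).$$
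For $A$ large enough, this contradicts (4.6). All the probability bounds used are uniform over $\mathscr P_r$. ∎

We can now state the main result.

**Theorem 4.4.** *Let $M\ge3$, $k\ge2$, $rD=o(N)$ and $N=o(P)$. Fix $\eta,\delta\in(0,1)$ and put $m=\lfloor\eta N\rfloor$. For $\eta<\eta_0$, define*
$$e_N=\Big(\frac{\mu(\eta)^2\,rD}{N}\Big)^{\frac{k-1}{2k}}.$$

*(i) If $\eta<\eta_0$, there is a model in $\mathscr P_r$ in which the following holds w.h.p. For every pair $(\ell,\lambda\|\cdot\|_*)$ that resists $m$ outliers, every minimizer satisfies*
$$\|\hat{\mathcal B}-\mathcal B^*\|_F\ge(1-\delta)e_N.$$

*(ii) If $\eta<\eta_0$, take a fixed $\mu>\mu(\eta)$ close enough to $\mu(\eta)$, and set*
$$\alpha=\Big(1-\frac1k\Big)\Big(\frac{N}{\mu^2rD}\Big)^{\frac1{2k}},\qquad\lambda=\mu\alpha\sqrt{\frac DN}.$$
*Then w.h.p., uniformly over $\mathscr P_r$, NNTH resists $m$ outliers and satisfies*
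$$\|\hat{\mathcal B}-\mathcal B^*\|_F\le(1+\delta)e_N.$$

*(iii) If $\eta>\eta_0$, assertion (i) holds for a model in $\mathscr P_1$, with a positive constant in place of $e_N$.*

*Proof.* (i) Take $\mu_1<\mu_2<\mu(\eta)$ with $\mu_1$ close to $\mu(\eta)$. By Theorem 3.3(i), w.h.p. every resisting pair has $\lambda\ge\kappa a$ with $\kappa=\mu_2\sqrt{D/N}$. Apply Lemma 4.2 with $p=\mu_1\sqrt{rD/N}$. Its hypotheses hold because $p/(\kappa\sqrt r)=\mu_1/\mu_2<1$, $p\to0$ and $pN\to\infty$.

(ii) Apply Theorem 3.3(ii), and then Lemma 4.3 with $\kappa=\mu\sqrt{D/N}$ and $\zeta=\sqrt r$.

(iii) Apply Theorem 3.3(iii), and then Lemma 4.2 with $r=1$, $\kappa=c_\eta$ and $p=\min(c_\eta,1)/2$. ∎

**Remark 4.5.** The event in (i) covers all pairs at once. Thus neither cross-validation nor an oracle can find a better one among the resisting pairs. The signal strength $b$ of the hard model is arbitrary.

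Without the resistance requirement, the exponent improves. With $\alpha=\sqrt{N/D}$ and $\lambda=C\sqrt{D/N}$ for a large constant $C$, the left side of (4.5) is at most $\lambda/(2C_0)$, and $\|\mathbb E\mathcal Y\|_F\le\lambda$. The proof of Lemma 4.3 then gives the familiar error $O(\sqrt{rD/N})$.

**Remark 4.6.** The lower bound concerns problems of the form (2.4) whose loss and penalty stay fixed while the responses are corrupted. It does not apply to all estimators. For example, one can compute the estimators of Theorem 4.4(ii) and Remark 4.5, and return the second if it lies within distance one of the first, and the first otherwise. This rule stays bounded under corruption and has the square-root rate. The sorted losses of [13, 19] also lie outside (2.4).

## 5 General Convex Penalties

The sum of nuclear norms is known to be a loose relaxation [15], so one may hope that another penalty restores the exponent $1/2$. Put $\nu=\max(r^M,rn)$. Up to a factor depending on $M$, this is the number of free parameters of a tensor with ranks $r$.

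**Theorem 5.1.** *Let $M\ge2$, $1\le r\le n$, $\nu\le N\le P/4$ and $1\le m\le N$. Suppose that a nonrandom pair $(\ell,\Phi)$ resists $m$ outliers with probability greater than $e^{-P/32}$. Put*
$$p=2^{-M/2-5}\sqrt{m\nu}/N.$$
*There is a model in $\mathscr P_r$ in which, with probability at least $1-2/(Np^2)$, every minimizer of (2.4) satisfies $\|\hat{\mathcal B}-\mathcal B^*\|_F\ge p^{1-1/k}$. If $\Phi=\lambda\|\cdot\|_*$, the same holds with $rD$ in place of $\nu$ throughout.*

*Proof.* We first find a low-rank direction in which $\Phi$ is steep. By (G1), there is a design at which the pair resists $m$ outliers and the least singular value is at least $\sqrt P/4$. For $|S|=m$, the tensor $\Delta=X^+\mathbf 1_S$ has $\|\Delta\|_F\le4\sqrt{m/P}$. By Lemma 3.1(i), $a<\infty$ and, after a possible change of sign, $\Phi^\infty(\Delta)\ge am/N$.

Partition the index set into blocks of size at most $r\times\cdots\times r$, or into blocks of size at most $n\times r\times1\times\cdots\times1$. One of these partitions has at most $2^MP/\nu$ blocks. The restrictions $\Delta_j$ to its blocks have ranks at most $r$, and
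$$\sum_j\|\Delta_j\|_F\le2^{M/2+2}\sqrt{m/\nu}.$$
By sublinearity, some unit tensor $\mathcal E$ with ranks at most $r$ has $\Phi^\infty(\mathcal E)\ge8ap$. If $\Phi=\lambda\|\cdot\|_*$, then (2.1) gives $\Phi^\infty(\mathcal E_r)=\lambda\sqrt r\ge a\sqrt{mrD}/(4N)$, which suffices for the last assertion.

Let $K=\{\mathcal W:\mathcal W\perp\mathcal E,\ \|\mathcal W\|_F\le1\}$. As $b\to\infty$, the continuous functions $\mathcal W\mapsto\Phi(b\mathcal E+\mathcal W)-\Phi((b-1)\mathcal E+\mathcal W)$ increase to $\Phi^\infty(\mathcal E)$. By compactness, one of them, with $b\ge0$, exceeds $7ap$ on all of $K$. By convexity,
$$\Phi((b+\theta)\mathcal E+\mathcal W)\ge\Phi(b\mathcal E+\mathcal W)+7ap\,\theta\qquad(\theta\ge0,\ \mathcal W\in K). \tag{5.1}$$

Draw the data from model (4.1) with these nonrandom $\mathcal E$, $b$ and $p$. For $v\in\mathbb R^N$, define the convex function
$$\Psi(v)=\min_{\mathcal W\in K}\Big\{\frac1N\sum_i\ell(v_i-\langle\mathcal X_i',\mathcal W\rangle)+\Phi(b\mathcal E+\mathcal W)\Big\}.$$
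Let $u$ be its subgradient of least norm at $z$. Then $|u_i|\le2a/N$, and $u$ depends only on $z$ and the $\mathcal X_i'$.

Given all the $z_i$, $\mathcal X_i'$, $\xi_i$ and $|g_i|$, the signs of the $g_i$ with $\xi_i=0$ are independent and uniform. Hence $\sum_{i:\xi_i=0}u_ig_i$ has second moment at most $4a^2/N$. Also, $N^{-1}\sum_i\xi_i|g_i|$ has mean at most $p$ and variance at most $1/N$. Two applications of Chebyshev's inequality give
$$\langle u,g\rangle\le2ap+4ap=6ap$$
with probability at least $1-2/(Np^2)$.

On this event, (5.1) shows that for $\theta>0$ and $\mathcal W\in K$,
$$F((b+\theta)\mathcal E+\mathcal W)\ge\Psi(z-\theta g)+7ap\,\theta\ge\Psi(z)+ap\,\theta>\inf F.$$
So a minimizer $(b+\theta)\mathcal E+\mathcal W$ with $\mathcal W\perp\mathcal E$ has $\theta\le0$ or $\|\mathcal W\|_F>1$. In either case its error is at least $p^{1-1/k}$. ∎

For $m=\lfloor\eta N\rfloor$ with $\eta$ fixed, this bound has order $(\nu/N)^{(k-1)/(2k)}$ and holds w.h.p. To match it, let $R$ be the projective norm. That is, $R(\Delta)$ is the least sum of Frobenius norms over all decompositions of $\Delta$ into rank-one tensors. We make no claim that the resulting estimator is efficiently computable.

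**Theorem 5.2.** *Fix $M\ge2$, $r$ and $\eta\in(0,\eta_0)$, and let $n=o(N)$. There are $\alpha$ and $\lambda$ such that w.h.p., uniformly over $\mathscr P_r$, the pair $(h_\alpha,\lambda R)$ resists $\lfloor\eta N\rfloor$ outliers and has error $O\big((n/N)^{(k-1)/(2k)}\big)$.*

*Proof.* Products of $1/(2M)$-nets of the sphere give (A) with $\gamma=Mn\log(4M+1)$.

We verify (B) by the weak decomposability argument of [16, 24]. Let $\Pi_d$ project onto the column space of $B_{(d)}$. For $I\subseteq[M]$, obtain the block $\Delta_I$ by applying $\Pi_d^\perp$ in the modes $d\in I$ and $\Pi_d$ in the others. If $|I|\le1$, then $\Delta_I$ is a sum of at most $r^{M-1}$ orthogonal rank-one tensors. So $R(\Delta_I)\le\zeta\|\Delta\|_F$ with $\zeta=r^{(M-1)/2}$.

Now let $I$ contain two modes $d\ne d'$. Take tensors of dual norm at most one that norm $\mathcal B+\Delta_\emptyset$ and $\Delta_I$. After projection, we may assume that they lie in the corresponding blocks. For unit vectors $x_1,\dots,x_M$, the inner product of their sum with $x_1\otimes\cdots\otimes x_M$ is at most
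$$\|\Pi_dx_d\|_2\|\Pi_{d'}x_{d'}\|_2+\|\Pi_d^\perp x_d\|_2\|\Pi_{d'}^\perp x_{d'}\|_2\le1.$$
Hence $R(\mathcal B+\Delta)\ge R(\mathcal B+\Delta_\emptyset)+R(\Delta_I)$. This gives (B) with $\rho(\Delta)=\max_{|I|\ge2}R(\Delta_I)$ and $C_0=2^M$.

For resistance, put $K=\{\mathcal V:\|\mathcal V\|_F\le1,\ R(\mathcal V)\le c_1\sqrt{N/n}\}$. Then $\operatorname{gw}(K)=O(c_1\sqrt N)$. Choose the constant $c_1$ small and set $\kappa=4c_1^{-1}\sqrt{n/N}$. Scale any $\Delta\ne0$ to lie on the boundary of $K$, and put $w=X\Delta$. W.h.p. the following hold for all such $\Delta$ and all $|S|=\lfloor\eta N\rfloor$.

* If $\|\Delta\|_F=1$, then Lemma 2.1 and $\eta<\eta_0$ give $Q_S(w)\le\int_0^\eta w^\downarrow-\int_\eta^1w^\downarrow<0$.
* Otherwise, (G3) gives $Q_S(w)\le\|w\|_2/\sqrt N\le3<\kappa R(\Delta)$.

Lemmas 3.1(ii) and 4.3 complete the proof. ∎

**Remark 5.3.** Theorem 5.1 also quantifies the cost of the square-root rate. Let $M\ge3$ and $rD\le N\le P/4$. Suppose that a nonrandom pair $(\ell,\lambda\|\cdot\|_*)$ has error $O(\sqrt{rD/N})$ w.h.p., uniformly over $\mathscr P_r$. Then the fraction of outliers that it resists w.h.p. is $O\big((rD/N)^{1/(k-1)}\big)$.

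## 6 Conclusions

For Gaussian covariates, $M\ge3$ and $rn^{M-1}\ll N\ll n^M$, the rate that results from the bound of [22] is the exact price of resisting a fixed fraction $\eta<\eta_0$ of outliers with one convex loss and the sum of nuclear norms. The Huber loss is optimal including the constant, and the critical constant in its penalty level is $\mu(\eta)$. Over signals of unrestricted strength, another convex penalty can reduce the dimension factor but cannot change the exponent.

Resistance here means boundedness, and we have not determined the size of the error on corrupted data. The case $\eta=\eta_0$ and the breakdown curve for $N$ comparable to $n^M$ also remain open.
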